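\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\title{A Direct Proof of the Jarosz--Nowak Algorithm\\
for Non--Hermitian Sums of Free Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

Jarosz and Nowak reduced the non--holomorphic Green's function of
$X=H+iH'$, with $H$ and $H'$ hermitian and free, to three scalar
equations. We give a short proof of this result from the definition
of freeness. It applies to all non--constant $H$ and $H'$, at every
point where the regularized quaternion Green's function has a finite
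non--diagonal limit. No addition law, functional inversion or
analytic continuation is needed. As a complement we justify the
borderline rule, assuming that $H$ and $H'$ are also bounded and not
both two--valued: a solution with negative correlator is unique, and
the closure of the set where it exists is the support of the Brown
measure, up to finitely many points. All statements concern free
operators, that is, the limit $N=\infty$.

\medskip\noindent
Keywords: non--hermitian random matrix models, free probability,
Brown measure.

\section{Introduction}

The eigenvalues of a large non--hermitian random matrix typically
fill a region of the complex plane, and the moments of the matrix do
not determine their density. Many such models, from the Ginibre
ensemble to models of chaotic scattering and of QCD at finite density,
have the form $X=H+iH'$ with $H$ and $H'$ hermitian and free. Jarosz
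and Nowak~\cite{JN1,JN2} found that the whole family is governed by
the equations
\begin{equation}\label{orig}
B_H(g)=x+\frac{m}{g},\qquad
B_{H'}(g^{\rm I})=y+\frac{1-m}{g^{\rm I}},\qquad |g|=|g^{\rm I}|.
\end{equation}
Here $B_H$ and $B_{H'}$ are the inverses of the ordinary Green's
functions (Blue's functions), $m$ is real, and $g$, $g^{\rm I}$ are
not. The Green's function of $X$ at $x+iy$ is then
$\re g-i\re g^{\rm I}$.

Their derivation starts from an addition law for quaternion Blue's
functions, for which they refer to~\cite{FZ}; see~\cite{BS} for its
diagrammatic basis. They compute the Blue's function of a hermitian
matrix by diagonalization, derive a scaling rule to pass from $H'$ to
$iH'$, and invert the sum with the regulator set to zero.
Zhou~\cite{Z1} justifies the Blue's function calculus locally by the
operator--valued $R$--transform, and treats the description of the
support and its boundary as heuristics. The Brown measure was
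determined rigorously for semicircular $H'$ by Hall and Ho~\cite{HH},
through a partial differential equation. Free Poisson $H'$ was treated,
under conditions on $H$, by Lehner, Nica, Szpojankowski and
Zhong~\cite{LNSZ}, through the operator--valued subordination
theorem~\cite{V,BMS}. Both papers describe the general algorithm as
non--rigorous, and~\cite{HH} suggests subordination, as used
in~\cite{BMS,BSS}, as a way to justify it.

The proof given here consists of two observations. First, one
orthogonality argument shows that the projection of the resolvent of
$X$ onto functions of $H$ is a resolvent $r$ of $H$. Second, the
unknown $m$ is just the ratio $|\int r|^2/\int|r|^2$. With this choice
an exact version of~(\ref{orig}) holds at every value of the regulator,
and one can pass to the limit.

Section~2 defines the Green's functions and Section~3 recalls freeness.
Section~4 makes the first observation. Section~5 makes the second and
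concludes with the algorithm, Theorem~\ref{main}. It then states the
complement on uniqueness and the borderline, Theorem~\ref{border},
which~\cite{JN1} takes for granted. Section~6 gives examples and
Section~7 a summary. The appendices prove Theorem~\ref{border};
Theorem~\ref{main} does not depend on them.

\section{Green's Functions of a Non--Hermitian Operator}

Let $\MM$ be a von Neumann algebra with a faithful normal tracial state
$\tau$, which stands for $\lim\frac1N\langle{\rm Tr}\,\cdot\,\rangle$.
Let $H_1=H$ and $H_2=H'$ be hermitian elements generating $\MM$, with
spectral distributions $\mu_1$, $\mu_2$ and Green's functions
\[
G_k(w)=\int\frac{d\mu_k(t)}{w-t}.
\]
We assume throughout that neither $H_k$ is constant; otherwise $X$ is
normal, with spectrum on a line. Unbounded $H_k$ are dealt with at the
end of Section~5.1.

For $z=x+iy$ and $\eps>0$ put $Y=z-X$,
$P=(YY^*+\eps^2)^{-1}$ and $P'=(Y^*Y+\eps^2)^{-1}$.
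Following~\cite{JNPZ}, consider
\begin{equation}\label{TR}
T=\begin{pmatrix}Y&i\eps\\ i\eps&Y^*\end{pmatrix},\qquad
R=T^{-1}=\begin{pmatrix}Y^*P&-i\eps P'\\ -i\eps P&YP'\end{pmatrix},
\qquad \GG=E[R],
\end{equation}
where the block trace $E$ applies $\tau$ to each entry. The
\emph{Green's function} $G_X$ and the \emph{correlator} $C_X$ are the
limits, as $\eps\to0$, of
\[
G(z,\eps)=\GG_{11},\qquad C(z,\eps)=\GG_{12}\GG_{21}.
\]
The limit is called \emph{non--holomorphic} if it is finite and
$C_X\neq0$. The eigenvalue distribution of $X$ is understood as its
Brown measure~\cite{Brown,MS}, the distributional limit
\begin{equation}\label{gauss}
\mu_X=\lim_{\eps\to0}\frac1\pi\,\partial_{\bar z}G(z,\eps).
\end{equation}
We do not address the convergence of eigenvalues at finite $N$, or the
interpretation of $C_X$ by eigenvector overlaps, which~\cite{JN1}
quotes from~\cite{JNNPZ}.

\section{Free Random Variables}

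A \emph{word} is a product $f_1\cdots f_n$, $n\ge1$, whose factors have
trace zero and are polynomials in $H_1$ and in $H_2$ alternately. From
now on $H_1$ and $H_2$ are \emph{free}, which means that every word
has trace zero~\cite{MS}.

Let $W_k\subset L^2(\MM,\tau)$ be the closed span of the words whose
rightmost factor is a polynomial in $H_k$. Multiply a word on the left
by $H_1$ or $H_2$, and split the leftmost polynomial of the product
into its trace and a traceless part. This shows that
\begin{equation}\label{left}
H_1W_k,\ H_2W_k\subset\CC+W_k .
\end{equation}
In particular, $1$ and the words span all polynomials in $H_1,H_2$. If
$w\in W_1$ and $w'\in W_2$ are words, then $w'w^*$ is a word, so
$w\perp w'$. Hence
\begin{equation}\label{split}
L^2(\MM,\tau)=\CC\oplus W_1\oplus W_2
\end{equation}
is an orthogonal decomposition. We need nothing else from free
probability.

\section{The Quaternion Green's Function of a Free Sum}

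\subsection{Notation}

The quaternions are the real algebra generated by
\[
\qi=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\qquad
\qj=\begin{pmatrix}0&i\\i&0\end{pmatrix}.
\]
The conjugate $\bar Q$ of a quaternion is its adjoint, and
$Q^{-1}=\bar Q/|Q|^2$. As a matrix, $Q$ is normal, with two conjugate
eigenvalues of real part $\re Q$ and modulus $|Q|$. Let
$V=\RR+\RR\qi+\RR\qj$. To treat both summands at once, write
\[
(x_1,x_2)=(x,y),\qquad (e_1,e_2)=(1,\qi),\qquad A_k=e_kH_k,\qquad
Z=x+y\qi+\eps\qj,
\]
so that $T=Z-A_1-A_2$.

Since $YP'=PY$, we have $\tau(cP)=\tau(cP')$ for $c=Y$, $Y^*$ and $1$,
and therefore for $c=H_k$. By~(\ref{TR}), $E[R]$ and $E[H_kR]$ then lie
in $V$. We write
\[
\GG=p_1-p_2\qi-\beta\qj,\qquad \beta=\eps\,\tau(P)>0,
\]
so that $G=p_1-ip_2$ and $C=-\beta^2$.

\subsection{Projection of the Resolvent onto One Summand}

\begin{lemma}\label{cut}
Let $f$ be a $2\times2$ matrix of polynomials in $H_1$. If $E[Rf]=0$,
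then $E[H_2Rf]=0$. The same holds with $1$ and $2$ exchanged.
\end{lemma}

\begin{proof}
By~(\ref{split}), $Rf=\xi_1+\xi_2$, where $\xi_k$ has entries in $W_k$.
By~(\ref{left}), $T\xi_2=f-T\xi_1$ has entries in $\CC\oplus W_1$, so it
is orthogonal to $\qj\xi_2$ in the entrywise scalar product. But
$\qj^*T-\eps$ is anti--hermitian, so
\[
0=\re\langle\qj\xi_2,T\xi_2\rangle=\eps\|\xi_2\|^2 .
\]
Thus $Rf$ has entries in $W_1$, and these are orthogonal to $H_2$.
\end{proof}

\begin{lemma}\label{sub}
There are quaternions $\omega_1,\omega_2$ such that the functions
$r_k(t)=(\omega_k-e_kt)^{-1}$ are square integrable for $\mu_k$ and
\begin{equation}\label{subeq}
\omega_1+\omega_2=Z+\GG^{-1},\qquad
\GG=\int r_1\,d\mu_1=\int r_2\,d\mu_2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega_1=Z-E[A_2R]\,\GG^{-1}$ and $\omega_2=Z-E[A_1R]\,\GG^{-1}$.
The first identity follows from $E[TR]=1$. Let $f$ be a polynomial in
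$H_1$. Lemma~\ref{cut} applies to $f-\GG^{-1}E[Rf]$ and gives
$E[A_2Rf]=(Z-\omega_1)E[Rf]$. Hence
\[
E[f]=E[TRf]=E[(\omega_1-A_1)Rf].
\]
As $f$ is arbitrary, the entrywise orthogonal projection $r_1$ of $R$
onto the space $L^2(\mu_1)$ of functions of $H_1$ satisfies
$(\omega_1-t)\,r_1(t)=1$. Its mean is $E[R]=\GG$. The argument for
$k=2$ is the same.
\end{proof}

The first identity in~(\ref{subeq}) is the addition law, with
$\omega_k$ in place of the value of a Blue's function at $\GG$.
Lemma~\ref{sub} is a special case of the subordination theorem of
Voiculescu and Biane~\cite{Biane,V,BMS}, and the formula for $\omega_k$
is that of Pastur and Vasilchuk~\cite{PV}. Sorting words by their last
letter is the branch decomposition of Lenczewski~\cite{Len} (see
also~\cite{Liu}). The idea behind Lemma~\ref{cut}, that the two
branches communicate only through the root, is familiar from random
walks on free products~\cite{Woess}.

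\section{The Non--Holomorphic Solution and Its Borderline}

\subsection{The Algorithm}

Write $F=\GG^{-1}=\bar\GG/|\GG|^2$, let $\|\cdot\|$ be the norm of
$L^2(\mu_k)$, and define
\[
m_k=\frac{|\GG|^2}{\|r_k\|^2}.
\]
Since $r_k$ has mean $\GG$ and is not constant, $0<m_k<1$. Integrating
the identity $\bar r_k=(\omega_k-e_kt)|r_k|^2$ gives
$\bar\GG\in\|r_k\|^2\omega_k+\RR e_k$, that is,
\begin{equation}\label{omega}
\omega_k=m_kF+s_ke_k,\qquad s_k\in\RR .
\end{equation}
Insert this into $\omega_1+\omega_2=Z+F$ and compare the coefficients
of $\qj$, $1$ and $\qi$. With $\delta=\eps/\beta$ the result is
\begin{equation}\label{ms}
m_1+m_2=1+\delta|\GG|^2,\qquad s_k=x_k-\delta p_k .
\end{equation}
Next, multiply $\GG=\int r_k\,d\mu_k$ by $e_k$ on the right.
By~(\ref{omega}),
\begin{equation}\label{quat}
\GG e_k=\int\bigl(s_k+m_k(\GG e_k)^{-1}-t\bigr)^{-1}d\mu_k(t).
\end{equation}
The quaternion $\GG e_k$ has real part $p_k$ and modulus $|\GG|$, so
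$g_k=p_k-i\sqrt{|\GG|^2-p_k^2}$ is one of its eigenvalues.
Applying~(\ref{quat}) to an eigenvector, we obtain
\begin{equation}\label{exact}
g_k=G_k\Bigl(x_k-\delta p_k+\frac{m_k}{g_k}\Bigr),\qquad
|g_1|=|g_2|=|\GG| .
\end{equation}
Equations (\ref{ms}) and (\ref{exact}) are exact for every $\eps>0$.

To take the limit we need one remark:
\begin{quote}
$(*)$ \emph{Along a sequence on which $\GG$ has a finite non--zero
limit, $m_1$ and $m_2$ stay away from $0$ and $1$.}
\end{quote}
Indeed, if $m_k\to1$, then $\|r_k-\GG\|^2=|\GG|^2(1/m_k-1)\to0$. Along a
subsequence $\omega_k-e_kt$ would then have the same finite limit for
$\mu_k$--almost all $t$, hence for two different $t$, which is absurd.
The lower bound follows because $m_1+m_2\ge1$.

Now let $\eps\to0$ along a sequence on which $\GG$ has a finite limit
with $\beta>0$. Then $\delta\to0$ and the $g_k$ have non--real limits.
By $(*)$ and~(\ref{ms}), a subsequence of $(m_1,m_2)$ tends to
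$(m,1-m)$ with $0<m<1$. The arguments of $G_k$ in~(\ref{exact})
therefore have non--real limits, at which $G_k$ is continuous. Finally,
$G=p_1-ip_2$ and $C=p_1^2+p_2^2-|\GG|^2$. We have proved the main
result of~\cite{JN1}.

\begin{theorem}\label{main}
Let $H_1$, $H_2$ be free, hermitian and non--constant, and let
$X=H_1+iH_2$. Suppose that at $z=x+iy$, along some sequence $\eps\to0$,
$G(z,\eps)$ and $C(z,\eps)$ have finite limits $G_X$ and $C_X\ne0$. Then
there are $m\in(0,1)$ and non--real $g_1,g_2$ such that
\begin{equation}\label{JN}
G_1\Bigl(x+\frac{m}{g_1}\Bigr)=g_1,\qquad
G_2\Bigl(y+\frac{1-m}{g_2}\Bigr)=g_2,\qquad |g_1|=|g_2|,
\end{equation}
and
\begin{equation}\label{out}
G_X=\re g_1-i\re g_2,\qquad C_X=(\re g_1)^2+(\re g_2)^2-|g_1|^2 .
\end{equation}
\end{theorem}

Two comments are in order.
\begin{itemize}
\item Equations~(\ref{JN}) are~(\ref{orig}) with $g_1=g$ and
$g_2=g^{\rm I}$. Written through $G_k$, they involve no choice of a
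branch of $B_H$ or $B_{H'}$.
\item The theorem also holds for unbounded self--adjoint $H_k$
affiliated with $\MM$. Truncate, as in~\cite{BYZ}, replacing $H_k$ by
$H_k1_{[-n,n]}(H_k)$. At fixed $\eps$ this changes $R$ by an operator of
norm at most $2/\eps$ whose support has trace tending to zero, so the
truncated $\GG$ converge to $\GG$. By (\ref{omega}) and (\ref{ms}) the
truncated $\omega_k$ stay bounded, with $\qj$--components larger than
$\eps$. Hence (\ref{subeq}) passes to the limit along a subsequence,
and this subsection used nothing else.
\end{itemize}

\subsection{Uniqueness and the Borderline}

Call a solution of~(\ref{JN}), with $0<m<1$, \emph{admissible} if the
value of $C_X$ given by~(\ref{out}) is negative. Let $D$ be the set of
points $z$ having an admissible solution, and let
\[
S=\{x+iy:\ \mu_1(\{x\})+\mu_2(\{y\})\ge1\}.
\]
The set $S$ is finite, because neither $\mu_k$ is a point mass.

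\begin{theorem}\label{border}
Let $H_1$, $H_2$ be free, hermitian, bounded and non--constant, and let
at least one of them have more than two points in its spectrum.
\begin{enumerate}
\item Outside $S$ the limits $G_X$ and $C_X$ exist and are continuous.
\item The set $D$ is open and equals $\{z\notin S: C_X(z)<0\}$. At each
of its points the admissible solution is unique, up to conjugating
$g_1$ or $g_2$, and (\ref{out}) holds. In particular, $C_X=0$ on
$\partial D\setminus S$.
\item The Brown measure has a strictly positive density on $D$, and
$G_X$ is holomorphic outside $\overline D\cup S$. Hence
$\overline D\subset\supp\mu_X\subset\overline D\cup S$.
\end{enumerate}
\end{theorem}

Outside $S$, the borderline of the eigenvalue domain therefore satisfies
$C_X=0$, as asserted in~\cite{JN1}. In the excluded case of two
two--valued operators there is no such domain, since $\mu_X$ lies on a
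hyperbola~\cite{Z2}. Theorem~\ref{main} still applies there, but
uniqueness can fail. If both $H_k$ take the values $\pm1$ with equal
weights, then $g_1=g_2=-i\sqrt{m(1-m)}$ solves~(\ref{JN}) at $z=0$ for
every $m\in(0,1)$.

\section{Examples}

We write $m_1=m$, $m_2=1-m$, $p_k=\re g_k$ and $|g|=|g_1|=|g_2|$.
By~(\ref{gauss}), the density on $D$ is
$\rho=(\partial_xp_1+\partial_yp_2)/2\pi$.

\medskip\noindent
$\bullet$ {\bf A Gaussian summand.} If $H_k$ is semicircular with
variance $c_k$, its equation becomes $c_kg_k^2-x_kg_k+1-m_k=0$. Thus
$p_k=x_k/2c_k$ and $|g|^2=(1-m_k)/c_k$. For $k=1$ and $c_1=1$ the
remaining equation is $G_2(y+\bar g_2)=g_2$, which is the GUE version of
the algorithm in~\cite{JN1}. If both summands are semicircular, then
$|g|^2=1/(c_1+c_2)$, and we recover the elliptic law:
\[
D=\Bigl\{\frac{x^2}{c_1^2}+\frac{y^2}{c_2^2}<\frac4{c_1+c_2}\Bigr\},
\qquad \rho=\frac{c_1+c_2}{4\pi c_1c_2}.
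\]

\noindent
$\bullet$ {\bf Two levels and a Wishart summand.} Let $H_1=\pm1$ with
equal weights, and let $H_2$ be free Poisson of rate one.
Then~(\ref{JN}) gives
\[
(1-x^2)g_1^2+x(1-2m)g_1+m(1-m)=0,\qquad yg_2^2+(1-y-m)g_2+m=0 .
\]
Equality of the moduli means $1-m=(1-x^2)/y$. Reading off the real
parts of the roots, we find on $D$
\[
\rho=\frac1{2\pi}\Bigl(\frac{1+x^2}{2(1-x^2)^2}-\frac1y
+\frac{1-x^2}{y^3}\Bigr),
\]
in agreement with~\cite[Section~1.4]{LNSZ}.

\section{Summary}

For free non--constant $H$ and $H'$, the non--holomorphic solution
of~\cite{JN1} follows from one orthogonality relation and a comparison
of three real coefficients. The number $m$ measures how much the
projected resolvent fluctuates, and the rule $m_1+m_2=1$ is the limit of
the exact relation~(\ref{ms}). When $H$ and $H'$ are bounded and not both
two--valued, the same identities also give uniqueness, and locate the
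support of the Brown measure up to finitely many points.

\appendix

\section{Existence and Uniqueness of the Limit}

Both appendices assume the hypotheses of Theorem~\ref{border}. We
identify $\CC$ with $\RR+\RR\qi$ and allow $\eps=0$. A \emph{triple at
$Z$} is any $(\GG,\omega_1,\omega_2)\in V^3$ satisfying~(\ref{subeq})
with
\[
\GG\neq0,\qquad \beta\ge0,\qquad \|r_k\|<\infty,\qquad m_1+m_2\ge1 .
\]
The proofs of (\ref{omega}) and $(*)$ apply to all triples. For $\eps>0$
the Green's function belongs to a triple, by Lemma~\ref{sub}
and~(\ref{ms}).

The last condition in the definition is the $L^2$ criterion for centered
resolvents of~\cite{HL,Lehner}. Comparing two solutions, as in A.2, is
the usual stability argument for subordination equations~\cite{BES}. The
use of cluster sets in A.3 follows~\cite{Bel}.

\subsection{Limits of Triples}

Take triples at points $Z\to z\in\CC$ such that $\GG$ converges in the
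sphere $V\cup\{\infty\}$. By~(\ref{subeq}), $\omega_k$ lies within
$1/|\GG|$ of $e_k\supp\mu_k$. Let $L$ be the union of the lines
$x=\tau(H_1)$ and $y=\tau(H_2)$.

\emph{If the limit is finite and non--zero, a subsequence converges to
a triple at $z$.} The $\omega_k$ are bounded, so we may assume that they
converge. By $(*)$ the norms $\|r_k\|$ are bounded. By Fatou's lemma the
pointwise limit of $r_k$ is in $L^2$, and $m_k$ can only increase in the
limit. Moreover $r_k$ converges weakly in $L^2$, so (\ref{subeq})
persists.

\emph{If the limit is $\infty$, then $z\in S$.} Here
$\omega_1+\omega_2\to z$ and $\omega_k$ approaches the axis $\RR e_k$, so
$\omega_k\to x_ke_k$. For an open interval $U\ni x_k$, the
Cauchy--Schwarz inequality gives $|\GG|\le\mu_k(U)^{1/2}\|r_k\|+O(1)$.
Hence $\limsup m_k\le\mu_k(\{x_k\})$, and we use $m_1+m_2\ge1$.

\emph{If the limit is $0$, then $z\in L$.} Along a subsequence one of
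the $\omega_k$ tends to infinity, say $\omega_1$. Expanding $r_1$ gives
$F=\omega_1-\tau(H_1)+o(1)$, so $\omega_2\to z-\tau(H_1)$. If
$x\ne\tau(H_1)$, then $\GG=\int r_2\,d\mu_2$ has a limit with non--zero
real part, a contradiction. The case $\omega_2\to\infty$ gives
$y=\tau(H_2)$ in the same way.

\subsection{Comparison of Two Triples}

Take two triples. Mark the second by tildes, and let $\Delta$ denote the
first minus the second. Put
\[
u_k=Fr_k-1,\qquad \tilde u_k=\tilde r_k\tilde F-1,\qquad
K_k\xi=\int u_k\,\xi\,\tilde u_k\,d\mu_k .
\]
The function $u_k$ has mean zero and $\|u_k\|^2=1/m_k-1$, so
$0<\|u_1\|\|u_2\|\le1$. The same holds with tildes. Integrate
$\tilde r_k-r_k=r_k(\Delta\omega_k)\tilde r_k$, and multiply by $F$ on the
left and $\tilde F$ on the right. Together with
$\Delta\omega_1+\Delta\omega_2=\Delta Z+\Delta F$, this gives
\begin{equation}\label{two}
\Delta F=(1+K_k)\Delta\omega_k,\qquad
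(1-K_2K_1)\Delta\omega_1=(1+K_2)\Delta Z .
\end{equation}

\begin{lemma}\label{rigid}
If $0\ne\xi\in V$ and $K_2K_1\xi=\xi$, then $\xi\in\RR\qj$ and
$\beta=\tilde\beta=0$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $K_k$ has norm at most $\|u_k\|\|\tilde u_k\|$, and
the product of these two bounds is at most $1$. So equality holds
throughout, and $\|u_1\|\|u_2\|=1$. With $\eta=K_1\xi/\|u_1\|^2$, the
equality cases read
\[
\xi\tilde u_1=\bar u_1\eta\quad(\mu_1\mbox{--a.e.}),\qquad
\eta\tilde u_2=\bar u_2\xi\quad(\mu_2\mbox{--a.e.}).
\]
The functions $a_k=(1+\bar u_k)^{-1}=\bar\GG(\bar\omega_k-\bar e_kt)$ and
$b_k=(1+\tilde u_k)^{-1}=\tilde\GG(\tilde\omega_k-e_kt)$ are linear in
$t$. Multiplying by $a_k$ on the left and $b_k$ on the right, we get
\[
a_1\xi-\eta b_1=a_1(\xi-\eta)b_1,\qquad
a_2\eta-\xi b_2=a_2(\eta-\xi)b_2
\]
on $\supp\mu_1$ and $\supp\mu_2$ respectively. One of these sets has at
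least three points, so the coefficient of $t^2$ in its equation
vanishes. Thus $\xi=\eta$. Now $a_k\xi=\xi b_k$ at two or more points,
and comparing slopes gives $\bar\GG\bar e_k\xi=\xi\tilde\GG e_k$ for
$k=1,2$. Hence $\bar\GG\xi=\xi\tilde\GG$ and $\xi\qi=-\qi\xi$. The second
relation forces $\xi\in\RR\qj$, and the first then gives
$\tilde\beta=-\beta$. Both numbers are non--negative, so they vanish.
\end{proof}

Consequently \emph{there is at most one triple at each $z$}. Indeed, if
$\Delta Z=0$ and $\Delta\omega_1\ne0$, then (\ref{two}) and the lemma give
$\Delta\omega_1\in\RR\qj$ and $\beta=\tilde\beta=0$. But then
$\Delta\omega_1\in\CC$ by~(\ref{omega}), a contradiction. So
$\Delta\omega_1=0$, whence $\Delta F=\Delta\omega_2=0$.

\subsection{Proof of Part 1}

Consider the limit points in $V\cup\{\infty\}$ of the Green's function
$\GG$ as $Z\to z$ with $\eps>0$. They form a connected set, being a
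nested intersection of compact connected sets. By A.1 and A.2 there are
at most three of them: $0$, $\infty$ and the value from the triple at
$z$. So there is exactly one, and $\GG$ extends continuously to $\eps=0$.

The extension is finite outside $S$. This proves part~1, and shows
by~(\ref{gauss}) that $\mu_X=\frac1\pi\partial_{\bar z}G_X$ outside $S$.
Outside $S\cup L$ the extension is also non--zero, so it belongs to the
unique triple at $z$. By A.1 this triple depends continuously on $z$.

\section{The Two Sides of the Borderline}

\subsection{Inside: Part 2 and Positivity of the Density}

Take an admissible solution at $z$, with the notation of Section~6. Put
\[
\beta=(|g|^2-p_1^2-p_2^2)^{1/2},\qquad \GG=p_1-p_2\qi-\beta\qj,\qquad
\omega_k=m_k\GG^{-1}+x_ke_k .
\]
The normal matrix $\GG e_k$ has eigenvalues $g_k,\bar g_k$, so
(\ref{JN}) implies (\ref{quat}) with $s_k=x_k$, and hence~(\ref{subeq}).
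The $\qj$--components in~(\ref{omega}) show that
$m_k=|\GG|^2/\|r_k\|^2$. We thus have a triple at $z$. By A.2, the
solution is unique up to conjugation. Also
$\|r_k\|^2>\mu_k(\{x_k\})\,|\GG|^2/m_k^2$, that is,
$\mu_k(\{x_k\})<m_k$. Hence $z\notin S$.

We next linearize~(\ref{JN}). Let $w_k=x_k+m_k/g_k$ and
$v_k(t)=[g_k(w_k-t)]^{-1}-1$. Then $v_k$ has mean zero, and the imaginary
part of $G_k(w_k)=g_k$ gives $\|v_k\|^2=1/m_k-1$. Put
$\zeta_k=\int v_k^2\,d\mu_k/\|v_k\|^2$, so that $|\zeta_k|\le1$. We have
$\zeta_k\ne1$, since $g_k(w_k-t)$ cannot be real for two values of $t$.
If $\supp\mu_k$ has more than two points, then $|\zeta_k|<1$, because
$v_k$ maps $\RR$ injectively into a circle, which meets a line at most
twice. From $G_k'(w_k)=-g_k^2(1+\int v_k^2\,d\mu_k)$ we obtain
\[
\frac{dg_k}{g_k}=-\lambda_k\,(g_k\,dx_k+dm_k),\qquad
\lambda_k=\frac1{m_1m_2}\Bigl(\frac1{1-\zeta_k}-1+m_k\Bigr),
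\]
and therefore
\[
\Lambda:=\re(\lambda_1+\lambda_2)
=\frac1{2m_1m_2}\sum_k\frac{1-|\zeta_k|^2}{|1-\zeta_k|^2}>0 .
\]
With $\alpha_k=\re(\lambda_kg_k)$, the condition $|g_1|=|g_2|$ linearizes
to $\Lambda\,dm=\alpha_2\,dy-\alpha_1\,dx$.

The linearized system is thus uniquely solvable. By the implicit function
theorem, the admissible solution continues smoothly to a disc around $z$,
so $D$ is open. At points of this disc outside $L$, its $\GG$ equals the
limit of the Green's function, by A.3. By continuity the same holds at
$z$. This proves (\ref{out}) and $D\subset\{z\notin S:C_X<0\}$. The
reverse inclusion is Theorem~\ref{main}, and part~2 follows.

Since $g_k^2=2p_kg_k-|g|^2$, the same differentials give
$\partial p_k/\partial x_k=|g|^2\re\lambda_k-2p_k\alpha_k
+\alpha_k^2/\Lambda$. Summing over $k$, we find the density:
\[
2\pi\rho=\Lambda\beta^2+\frac1\Lambda\sum_k(\alpha_k-\Lambda p_k)^2>0 .
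\]

\subsection{Outside: Holomorphy}

Let $z\notin\overline D\cup S\cup L$, and compare the triples at $z$ and
at a nearby point $\tilde z$. Both have $\beta=0$, so all their entries
are complex numbers, and $K_k$ acts on $\CC$ as multiplication by
$\int u_k\tilde u_k\,d\mu_k$. As $\tilde z\to z$, we have
$\tilde u_k\to u_k$ weakly in $L^2$, by A.1 and A.3. So this factor tends
to $\kappa_k=\int u_k^2\,d\mu_k$. Lemma~\ref{rigid}, applied to two
copies of the triple at $z$ and to $\xi=1$, shows that
$\kappa_1\kappa_2\ne1$. By~(\ref{two}),
\[
\lim_{\tilde z\to z}\frac{\Delta F}{\Delta z}
=\frac{(1+\kappa_1)(1+\kappa_2)}{1-\kappa_1\kappa_2}.
\]
Hence $G_X=1/F$ is holomorphic outside $\overline D\cup S\cup L$. It is
continuous outside $S$, so Morera's theorem removes the two lines $L$.
Thus $\mu_X$ vanishes outside $\overline D\cup S$, which completes the
proof of part~3.

\end{document}
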